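\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mypro}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Phase Transitions in Complex-Valued Compressed Sensing\\ via a Complex Crofton Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase transition curves predict how many measurements a radar needs for sparse recovery. The integral geometry behind these curves concerns real Gaussian matrices, whereas radar data are complex. The usual remedy is to count each complex measurement as two independent real ones. In this paper, we prove that for complex Gaussian matrices this rule is correct up to a bounded number of measurements, for every convex regularizer, signal and dimension. In particular, we derive exact formulas for the probability that a random complex subspace meets a polyhedral cone. They imply that, for any convex cone, the area between the complex and real success probability curves is at most $8/3$. The expected number of complex measurements needed for recovery is within $2$ of $(\delta+1)/2$, where $\delta$ is the statistical dimension. Bounds on the width of the real transition and its Gaussian shape carry over as well. As an application, we establish the complex Gaussian curves for block and standard sparse recovery that were proposed for frequency agile radar, with explicit errors.
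\end{abstract}

\section{Introduction}

A frequency agile radar (FAR) draws the carrier of each pulse at random. Its echoes give an underdetermined system of complex linear equations for the range-Doppler scene. The system is solved by compressed sensing (CS), using $\ell_1$ minimization for point targets \cite{huang} and $\ell_{2,1}$ minimization for extended targets \cite{wang}. A radar designer needs to know how many pulses these programs require.

For real Gaussian measurements the answer is known in great detail. Donoho found the asymptotic $\ell_1$ threshold \cite{donoho}. For any convex regularizer, the conic Crofton formula gives the exact probability of recovery. Amelunxen \emph{et al.} deduced from it that recovery sets in at the statistical dimension $\delta$ of the descent cone, within a window of $O(\sqrt\delta)$ measurements \cite{almt}. Goldstein \emph{et al.} showed that the curve inside the window is typically Gaussian \cite{gnp}.

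Li \emph{et al.} brought this theory to FAR \cite{li}. To handle complex data, they wrote an $n\times d$ complex Gaussian matrix as a $2n\times2d$ real one, and applied \cite{almt} as if its entries were independent. In fact each entry occurs twice, up to sign. They pointed this out, and supported the step by simulations and by the experiments of \cite{yang}. The obstacle to a proof is that the null space is invariant in law only under unitary maps, while the Crofton formula requires invariance under all rotations of $\R^{2d}$.

Several results bear on this step. The complex $\ell_1$ curve was predicted by message passing in \cite{maleki}. It was recently proved in \cite{chen}, for a class of matrices including complex Gaussian ones, in the limit where the sparsity is proportional to the dimension. The universality theorems in \cite{oymak,abbasi} assume independent real entries or rows. Gordon's min-max theorem \cite{gordon} now has a convex version \cite{mcgmt} and an asymptotic non-convex version \cite{mgordon} for matrix variables. These are relevant because a complex measurement of $x$ is a real measurement of the pair $(x,jx)$. However, even over the reals, Gordon's escape bound locates a transition only to within order $\sqrt\delta$ measurements. Finally, Hermitian integral geometry provides exact Crofton formulas in complex Euclidean and projective spaces \cite{alesker,bernig,abardia}. They involve a two-parameter family of invariants, and we know of no estimate that relates them to the statistical dimension of a cone.

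Here we compare the complex and real problems to within a constant number of measurements. Let $P_n$ be the probability of recovery from $n$ complex Gaussian measurements, and $Q_n$ that from $2n$ independent real ones. We show that
\[
\sum_{n\ge0}|P_n-Q_n|\le\frac83
\]
for every convex regularizer and every signal. In high dimensions this discrepancy is typically far smaller than the transition window, so the two curves share their shape as well as their location.

The proof interpolates between the two matrix ensembles and computes the change in the recovery probability as an integral over matrices whose null space touches the cone. Touching configurations are a classical tool of real conic geometry, see \cite{ab}, and the complex Crofton formulas in \cite{abardia} were also obtained from a first variation. Our main new step moves this integral to faces of one dimension higher or lower. There it becomes a pair of positive quadratic forms and a cross term that they dominate.

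Our contributions are the following.
\begin{itemize}
\item We give exact formulas for the probability that a complex Gaussian null space meets a pointed polyhedral cone.
\item We prove a comparison between $P_n$ and $Q_n$ for all convex cones, with explicit absolute constants. An example shows that the area between the curves need not vanish as the dimension grows.
\item We prove that the block and standard curves of \cite{li} give the phase transitions of complex Gaussian matrices, with errors that are explicit at every problem size.
\end{itemize}

Section~\ref{sec:model} describes the signal model, and Section~\ref{sec:pre} reviews the real theory. Section~\ref{sec:main} states the main results, which Section~\ref{sec:sparse} applies to block and standard sparse recovery. Section~\ref{sec:ex} gives closed-form examples, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

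We write $j=\sqrt{-1}$ and identify $\CC^d$ with $\R^{2d}$ through $\ip{a}{b}=\Re(a^Hb)$. The real operator $J$ is multiplication by $j$. Transposes, spans, dimensions, ranks and orthogonal complements are real. A standard Gaussian vector has independent $\mathcal N(0,1)$ real coordinates. Convex cones contain the origin. For a convex cone $C$, we write $\ri C$ for its relative interior, $C^\circ$ for its polar and $\Pi_C$ for the projection onto its closure. Finally, $a_+=\max(a,0)$.

\section{Signal Model}\label{sec:model}

We recall the radar model and then its Gaussian counterpart, which is the object of this paper.

\subsection{Radar Model}
A FAR with $N$ pulses and $M$ carriers represents a scene by $x_0\in\CC^{MN}$. This vector has one block of $M$ range cells for each of $N$ Doppler cells, and $K$ extended targets occupy $K$ blocks. The $n$ available echoes are $y=\Theta x_0$, where $\Theta\in\CC^{n\times MN}$ is determined by the hopping code. The design curves in \cite{li} are derived by substituting a Gaussian matrix for $\Theta$.

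\subsection{Gaussian Model in Real Form}
Let $\Psi\in\CC^{n\times d}$ have independent entries whose real and imaginary parts are independent $\mathcal N(0,1)$ variables. As a real map,
\[
\Psi=\begin{bmatrix}\Re\Psi&-\Im\Psi\\ \Im\Psi&\Re\Psi\end{bmatrix}\in\R^{2n\times2d}.
\]
We compare it with a matrix $G\in\R^{2n\times2d}$ of independent $\mathcal N(0,1)$ entries. Only the null spaces matter below, so our results also hold for $n\le d$ rows of a Haar unitary matrix.

\section{Preliminaries on Phase Transitions}\label{sec:pre}

\subsection{Convex Recovery}
For a convex function $f:\CC^d\to\R$, consider
\begin{equation}\label{eq:prog}
\min_x f(x)\quad\text{s.t.}\quad\Psi x=\Psi x_0.
\end{equation}
Its unique solution is $x_0$ exactly when $\ker\Psi$ meets the descent cone $\{h:f(x_0+\epsilon h)\le f(x_0)\text{ for some }\epsilon>0\}$ only at the origin. For any convex cone $C\subset\CC^d$ and $n\ge0$, we therefore define
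\[
P_n=\PP\big(C\cap\ker\Psi=\{0\}\big),\qquad Q_n=\PP\big(C\cap\ker G=\{0\}\big).
\]
If the rows of $\Psi$ arrive one at a time and $\nu$ is the number needed for success, then $P_n=\PP(\nu\le n)$. When $C$ is a real subspace, $P_n=Q_n$ by a dimension count (see Lemma~\ref{lem:gen}). We exclude this case from now on.

\subsection{Real-valued Phase Transitions}
Let $C$ be polyhedral. A face $F$ has normal cone $F^\diamond=C^\circ\cap F^\perp$, and the orthogonal sums $F+F^\diamond$ tile the space. Thus a standard Gaussian vector $g$ almost surely selects one face $F$, with
\begin{equation}\label{eq:split}
g=x+z,\qquad x=\Pi_C(g)\in\ri F,\qquad z\in\ri F^\diamond .
\end{equation}
The intrinsic volumes of $C$ are $v_k=\PP(\dim F=k)$. For a function $h$ of $(F,x,z)$ we write
\[
\E_k[h]=\E\big[h\,\mathbf 1\{\dim F=k\}\big].
\]
Intrinsic volumes extend to all convex cones by approximation. We denote the mean and variance of the distribution $(v_k)$ by $\delta$ and $\sigma^2$. The mean is the statistical dimension, and it equals $\E\,\mathrm{dist}^2(g,C^\circ)$.

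\begin{mypro}[{\cite[Sec.~5 and Thm.~7.1]{almt}, \cite[Thm.~1.1]{gnp}}]\label{pro:real}
Let $C$ be a closed convex cone that is not a subspace.
\begin{itemize}
\item[i)] The null space of $m$ independent real Gaussian rows meets $C\setminus\{0\}$ with probability $r_m=2(v_{m+1}+v_{m+3}+\cdots)$. In particular, the odd $v_k$ sum to $1/2$, and
\begin{equation}\label{eq:crofton}
Q_{n+1}-Q_n=2v_{2n+1}.
\end{equation}
\item[ii)] For $\lambda\ge0$, let $\eta(\lambda)=\exp\big(-\lambda^2/(8\delta+8\lambda)\big)$. Then $r_m\le4\eta(\lambda)$ if $m\ge\delta+\lambda$, and $1-r_m\le4\eta(\lambda)$ if $m\le\delta-\lambda$.
\item[iii)] Along a sequence of cones with $\delta\to\infty$ and $\liminf\sigma^2/\delta>0$, the standardized distribution $(v_k)$ converges to $\mathcal N(0,1)$.
\end{itemize}
\end{mypro}

\section{Phase Transitions under Complex Gaussian Matrices}\label{sec:main}

We give exact formulas in Subsection~\ref{sub:exact}, the comparison with real matrices in Subsection~\ref{sub:comp}, and its consequences in Subsection~\ref{sub:cons}.

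\subsection{Polyhedral Cones}\label{sub:exact}
The complex problem depends on the position of each face relative to $J$. On the span $E$ of a face $F$, split $J$ as
\[
J|_E=\Omega+L,\qquad\Omega:E\to E,\qquad L:E\to E^\perp .
\]
Then $\Omega$ is antisymmetric, and $H=L^TL=I+\Omega^2$ satisfies $0\preceq H\preceq I$. The extreme cases are $H=0$, when $E$ is a complex subspace, and $H=I$, when $JE\perp E$. For $0\le t<1$ and $x,z$ as in \eqref{eq:split}, put
\[
S=(I-t^2H)^{-1},\qquad U=\ip{z}{Lx}=\ip{z}{Jx},\qquad w=\det(I-t^2H)^{1/2}e^{-t|U|},
\]
and
\[
B_x=\ip{x}{HSx},\qquad B_z=\ip{L^Tz}{SL^Tz},\qquad Y=\mathrm{sgn}(U)\ip{L^Tz}{HSx}.
\]
The next proposition is the complex counterpart of \eqref{eq:crofton}.

\begin{mypro}\label{pro:exact}
Let $C\ne\{0\}$ be a polyhedral cone that is pointed, i.e., contains no line. For every $n\ge0$,
\begin{align}
Q_{n+1}-P_n&=2\,\E_{2n+1}\int_0^1w\,\big(|U|+tB_x+t^2Y\big)\dd t,\label{eq:ex1}\\
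P_{n+1}-Q_n&=2\,\E_{2n+1}\int_0^1w\,\big(|U|+tB_z+t^2Y\big)\dd t.\label{eq:ex2}
\end{align}
\end{mypro}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Both formulas involve faces of the same dimension. The only term that can be negative is $Y$, and it obeys $Y^2\le B_xB_z$.

\subsection{General Convex Cones}\label{sub:comp}
Suitable combinations of \eqref{eq:ex1} and \eqref{eq:ex2} turn out to be nonnegative. This gives our main result.

\begin{mypro}\label{pro:main}
Let $C\subset\CC^d$ be any convex cone that is not a subspace. For every $n\ge0$,
\begin{equation}\label{eq:main}
P_n-Q_{n+1}\le\tfrac14(P_{n+1}-Q_n),\qquad Q_n-P_{n+1}\le\tfrac14(Q_{n+1}-P_n).
\end{equation}
Consequently,
\begin{equation}\label{eq:area}
\sum_{n\ge0}|P_n-Q_n|\le\frac83,
\end{equation}
and
\begin{equation}\label{eq:local}
-5\sum_{\substack{k<2n\\k\ \mathrm{odd}}}2^{k-2n}v_k\ \le\ P_n-Q_n\ \le\ 5\sum_{\substack{k>2n\\k\ \mathrm{odd}}}2^{2n-k}v_k .
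\end{equation}
\end{mypro}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The sum in \eqref{eq:area} is a Wasserstein distance. Hence $\nu$ can be coupled with the required number of pairs of real measurements so that the expected absolute difference is at most $8/3$.

\subsection{Location, Width and Shape}\label{sub:cons}

\begin{mypro}\label{pro:cons}
Let $C\subset\CC^d$ be a convex cone that is not a subspace.
\begin{itemize}
\item[i)] The required number of complex measurements satisfies $\big|\E\nu-\frac{\delta+1}{2}\big|<2$.
\item[ii)] For $\lambda\ge0$, we have $P_n\ge1-10\eta(\lambda)$ if $n\ge\delta/2+\lambda$, and $P_n\le10\eta(\lambda)$ if $n\le\delta/2-\lambda$.
\item[iii)] For every $n$, $|P_n-Q_n|\le\frac{10}3\max_{k\ \mathrm{odd}}v_k\le3/\|\E\Pi_C(g)\|_2$.
\item[iv)] Along a sequence of cones with $\delta\to\infty$ and $\liminf\sigma^2/\delta>0$,
\[
\sup_n\big|P_n-\Phi\big((2n-\delta)/\sigma\big)\big|\to0,
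\]
where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{mypro}
\begin{proof}See Appendix~\ref{app:cons}.\end{proof}

No separability or phase invariance of the regularizer is assumed. The proposition applies equally to low-rank recovery, total variation and atomic norms.

\section{Phase Transitions in Sparse Recovery}\label{sec:sparse}

We now specialize to the two programs used in FAR. Throughout, $1\le K<N$, and $\chi_m$ is the norm of a standard Gaussian vector in $\R^m$.

\subsection{Block Sparse Recovery}
Let $x_0\in\CC^{MN}$ have exactly $K$ nonzero blocks, and let $f$ in \eqref{eq:prog} be the sum of the Euclidean norms of the blocks. The curve proposed in \cite{li} is
\begin{equation}\label{eq:Nb}
N_b=\frac12\min_{\tau\ge0}\Big\{K(2M+\tau^2)+(N-K)\,\E(\chi_{2M}-\tau)_+^2\Big\}.
\end{equation}
Let $\tau_*$ be the minimizer, so that $\tau_*\le\sqrt{2N_b/K}$. Put $\varepsilon=1+\sqrt{2\pi}\,\tau_*$.

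\begin{mypro}\label{pro:block}
The descent cone at $x_0$ satisfies $2N_b-\varepsilon\le\delta\le2N_b$. Moreover,
\begin{equation}\label{eq:block}
N_b-2-\sqrt{\pi/2}\,\tau_*<\E\nu<N_b+\tfrac52,
\end{equation}
and $\sup_n|P_n-Q_n|\le3/(\sqrt K\tau_*-\sqrt\varepsilon)$ whenever the denominator is positive.
\end{mypro}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

By Proposition~\ref{pro:cons}, recovery succeeds with probability at least $1-10\exp(-\lambda^2/(16N_b+8\lambda))$ when $n\ge N_b+\lambda$. It fails with at least that probability when $n\le N_b-\varepsilon/2-\lambda$.

\subsection{Standard Sparse Recovery}
If every target fills its block, $\ell_1$ minimization is block recovery with $MN$ blocks of size one, of which $MK$ are nonzero. Substituting $(1,MN,MK)$ for $(M,N,K)$ gives the same conclusions for the second curve of \cite{li},
\[
N_s=\frac M2\min_{\tau\ge0}\Big\{K(2+\tau^2)+(N-K)\,\E(\chi_2-\tau)_+^2\Big\}.
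\]

\subsection{Discussion}
The bounds are informative at practical sizes. For $M=4$, $N=128$ and $K=14$, a setting simulated in \cite{li}, $N_b$ is about $122$ and $\tau_*<3$. Then \eqref{eq:block} places $\E\nu$ between $N_b-6$ and $N_b+2.5$. For fixed $M$ and $K/N$, the complex and real success probabilities differ by $O(N^{-1/2})$, uniformly in $n$.

Our results concern a fixed signal and Gaussian measurements. They do not cover uniform recovery, where the relevant cone is not convex. Nor do they prove the second empirical step of \cite{li}, from $\Psi$ to the structured matrix $\Theta$.

\section{Closed-Form Examples}\label{sec:ex}

\subsection{A Check of the Exact Formula}
Let $n=1$ and let $C$ be a three-dimensional pointed polyhedral cone in $\R\times\CC\subset\CC^2$, so that $Q_2=1$. On the face $F=C$, the operator $H$ projects onto the first coordinate, and $U=x_1u$ with an independent $u\sim\mathcal N(0,1)$. The integrand of \eqref{eq:ex1} is $(1-t^2)^{-1/2}e^{-t|x_1u|}(|x_1u|+tx_1^2)$. Since $\E[e^{-\beta|u|}(|u|+\beta)]=\sqrt{2/\pi}$ for all $\beta$, we get
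\[
1-P_1=\sqrt{2\pi}\,\E\big[|x_1|\mathbf 1\{x\in C\}\big],\qquad x\sim\mathcal N(0,I_3).
\]
Thus the direction $e$ of the null line has density $2|e_1|$ relative to the uniform law. Directly, a row $(a_1,a_2)$ annihilates $(1,-a_1/a_2)$. Hence $e_1^2=|a_2|^2/(|a_1|^2+|a_2|^2)$ is uniform on $[0,1]$, which is the same law.

\subsection{A Constant Error Is Necessary}
Take $C=\{(x_1,x_2)\in\R\times\CC:|x_2|\le\sqrt3x_1\}$. The null line meets $C\setminus\{0\}$ when $|e_1|\ge1/2$. In the complex case $e_1^2$ is uniform, so $P_1=1/4$. In the real case $|e_1|$ is uniform, so $Q_1=1/2$. Replacing $C$ by $C\times\CC^l$ shifts both curves by $l$, because eliminating $l$ free variables uses $l$ rows. Therefore the sum in \eqref{eq:area} equals $1/4$ for cones of arbitrarily large statistical dimension.

\section{Conclusion}\label{sec:con}

We derived Crofton-type formulas for random complex subspaces and polyhedral cones. They show that, in convex recovery, complex Gaussian measurements are equivalent to twice as many real ones up to a bounded total number of measurements. This determines the location and typical shape of complex phase transitions, bounds their width, and justifies the complex Gaussian curves used in FAR design. We do not know whether the factor $1/4$ in \eqref{eq:main} can be replaced by zero.

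\appendices

\section{Proof of Proposition~\ref{pro:exact}}\label{app:exact}

After two auxiliary lemmas, we express $Q_n-P_n$ as an integral over faces of dimension $2n$. We then move the integral to faces of odd dimension.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:gen}
Let $C$ be a convex cone with span $E$, and let $A$ be $\Psi$ or $G$. Almost surely, $A|_E$ has rank $\min(\dim E,2n)$. If $C$ is not a subspace, then almost surely $\ker A$ meets $\ri C$ whenever it meets $\overline C\setminus\{0\}$.
\end{lemma}
\begin{proof}
The rank statement is standard for $G$. If $b,b'$ are independent over $\R$, then $\Im(\overline{a^Hb}\,a^Hb')$ is a nonzero real polynomial in $a$. So each row of $\Psi$ almost surely lowers the dimension of the kernel in $E$ by two, or lowers it to zero.

Let $\mathcal T$ be the Borel set of matrices, complex or real as appropriate, that have full rank on $E$ and violate the second statement. Take $A\in\mathcal T$ and $0\ne b\in\overline C\cap\ker A$. Then $A|_E$ is onto. Fix $b_0\in\ri C$ and a matrix $A_0$ of the same type with $A_0b=-Ab_0$. For $\|A'-A_0\|\le\rho$,
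\[
(A+\epsilon A')(b+\epsilon b_0)=O(\epsilon\rho+\epsilon^2).
\]
By surjectivity, $A+\epsilon A'$ has a null vector $b+\epsilon(b_0+O(\rho+\epsilon))$ in $E$. For a small fixed $\rho$ and all small $\epsilon>0$, this vector lies in $\ri C$. Hence the ball of radius $\epsilon\rho$ about $A+\epsilon A_0$ misses $\mathcal T$. So $\mathcal T$ has no Lebesgue density point and is a null set.
\end{proof}

\begin{lemma}\label{lem:det}
Let $(a_i,b_i)$, $1\le i\le l$, be independent centered Gaussian pairs in $\R^{2l+1}$ with $\E a_ia_i^T=\E b_ib_i^T=\Gamma$ and $\E b_ia_i^T=\Lambda=-\Lambda^T$. Write $[p]=\det(p,a_1,b_1,\dots,a_l,b_l)$. Then
\[
\E[p][q]=4^l\,l!\,(l+1)!\,\frac2\pi\int_0^\pi p^T\adj(\Gamma\cos\theta+\Lambda\sin\theta)\,q\,\sin^2\theta\dd\theta .
\]
\end{lemma}
\begin{proof}
The substitution $\theta\to\pi-\theta$ shows that the right side is symmetric in $p,q$, so we may take $p=q$. We use anticommuting generators $\psi_i,\omega_i$, $1\le i\le2l+1$, as in \cite{berezin}. Let $\mathcal I$ extract the coefficient of $\prod_i\psi_i\omega_i$, and put $\kappa=(p^T\psi)(p^T\omega)$. We have $\mathcal I[(\psi^TX\omega)^{2l+1}]=(2l+1)!\det X$. Differentiating in the direction $pp^T$ gives
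\begin{equation}\label{eq:adj}
\mathcal I[\kappa(\psi^TX\omega)^{2l}]=(2l)!\,p^T\adj(X)p .
\end{equation}
Also $[p]^2=\mathcal I[\kappa\prod_i(a_i^T\psi)(a_i^T\omega)(b_i^T\psi)(b_i^T\omega)]$. By Wick's formula, each factor of the product has expectation
\[
(\psi^T\Gamma\omega)^2+(\psi^T\Lambda\omega)^2-(\psi^T\Lambda\psi)(\omega^T\Lambda\omega)=\beta_0^2+\beta_1^2+\beta_2^2+\beta_3^2,
\]
where
\[
\beta_0=\psi^T\Gamma\omega,\quad\beta_1=\psi^T\Lambda\omega,\quad\beta_2=\tfrac12(\psi^T\Lambda\psi-\omega^T\Lambda\omega),\quad\beta_3=\tfrac j2(\psi^T\Lambda\psi+\omega^T\Lambda\omega).
\]
These four elements commute. For $\alpha$ uniform on the unit sphere of $\R^4$, we have the polynomial identity
\[
\Big(\sum_i\beta_i^2\Big)^l=\frac{4^l\,l!\,(l+1)!}{(2l)!}\,\E\Big(\sum_i\alpha_i\beta_i\Big)^{2l}.
\]
Write $\alpha_0=\cos\theta$, so that $\theta$ has density $\frac2\pi\sin^2\theta$ on $[0,\pi]$.

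Applying one matrix of $SL_2(\CC)$ to all pairs $(\psi_i,\omega_i)$ preserves $\mathcal I$, $\kappa$ and $\beta_0$. It acts by congruence on the coefficient matrix
\[
\frac12\begin{bmatrix}\alpha_2+j\alpha_3&\alpha_1\\\alpha_1&-\alpha_2+j\alpha_3\end{bmatrix}
\]
of $\sum_{i\ge1}\alpha_i\beta_i$, whose determinant is $-\frac14\sin^2\theta$. Complex symmetric $2\times2$ matrices with the same nonzero determinant are congruent under $SL_2(\CC)$. We may therefore replace $\sum_{i\ge0}\alpha_i\beta_i$ by $\beta_0\cos\theta+\beta_1\sin\theta$ inside $\mathcal I$. Now apply \eqref{eq:adj}.
\end{proof}

\subsection{Interpolation between Real and Complex Matrices}

\begin{lemma}\label{lem:flux}
Let $D=\ip{Jz}{S\Omega x}=-\ip{z}{LS\Omega x}$. With $t=\sin\phi$,
\begin{equation}\label{eq:flux}
Q_n-P_n=2\int_0^{\pi/2}\E_{2n}[wD]\sin\phi\dd\phi .
\end{equation}
\end{lemma}
\begin{proof}
Both sides vanish if $n=0$ or $\dim C\le2n$. For $\dim C=2n$ this uses that $wD$ is odd in $z$. So let $m=2n$, with $0<m<\dim C$.

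\emph{1) A boundary integral.} Let $\mathcal H$ be the closed semialgebraic set of real $m\times2d$ matrices whose kernel meets $C\setminus\{0\}$. For independent $\Psi$ and $G$, put
\[
p(c)=\PP\big(\sqrt c\,\Psi+\sqrt{1-c}\,G\in\mathcal H\big),\qquad0\le c\le1 .
\]
A matrix that is onto on the span of $C$, and whose kernel meets $\ri C$, is interior to $\mathcal H$. By Lemma~\ref{lem:gen}, $\Psi\notin\partial\mathcal H$ almost surely. So $p$ is continuous at $1$, and $Q_n-P_n=p(1)-p(0)$.

The interpolating matrix has covariance operator $I+c\mathcal J$, where $\mathcal JA=J^TAJ$ is a symmetric involution. For $c<1$ its density $\gamma_c$ satisfies $\partial_c\gamma_c=\frac12\dv(\mathcal J\nabla\gamma_c)$. By the Gauss--Green theorem, $p'(c)$ is the outward flux of $\frac12\mathcal J\nabla\gamma_c$ through $\partial\mathcal H$.

\emph{2) The boundary.} Let $\mathcal B$ be a polytope base of $C$, so that $A\in\mathcal H$ means $0\in A\mathcal B$. If $A\in\partial\mathcal H$, then $0$ is a boundary point of $A\mathcal B$. Hence there are unit vectors $e,y$ and faces $F\subset F'$ with
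\[
Ae=0,\qquad e\in\ri F,\qquad A^Ty\in\ri F'^\diamond .
\]
Given $e$ and $y$, the equations $Ae=0$ and $A^Ty\perp F'$ are $m+\dim F'-1$ independent linear conditions. The triples $(A,e,y)$ therefore form a set of dimension $2dm-1-(\dim F'-\dim F)$. Up to codimension two we may assume $F'=F$. The projection to $A$ then has fibers of positive dimension, unless $A$ restricted to $E=\mathrm{span}\,F$ has one-dimensional kernel and cokernel. So we may also assume that $\dim F=m$ and that the restriction $\hat A:W\to y^\perp$ of $A$ to $W=E\cap e^\perp$ is invertible.

At such a matrix, $A(\mathcal B\cap F)$ is a facet of $A\mathcal B$ with outer normal $y$, and $0$ is in its relative interior. Thus $A$ determines $(F,e,y)$. The facet persists under a small perturbation $\dd A$, and its offset changes to first order by a positive multiple of $\ip{y}{\dd A\,e}$. Hence $\mathcal H$ is locally one side of a smooth hypersurface, with outer unit normal $-ye^T$.

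Parametrize this hypersurface by $e$, $y$ and a point of the linear space $\mathcal L=\{A:Ae=0,\ A^Ty\perp E\}$. Moving $e$ and $y$ produces displacements whose components orthogonal to $\mathcal L$ are $-(\hat A\dd e)e^T$ and $-y(\hat A^T\dd y)^T$. These are orthogonal to each other, so the Jacobian is $(\det\hat A)^2$.

The matrix $Z=\mathcal J(ye^T)=(Jy)(Je)^T$ belongs to $\mathcal L$, and adding it to $A$ leaves $A^Ty$ unchanged. The flux density is $-\frac12\partial_Z\gamma_c$. Integrating by parts along $Z$ gives
\begin{equation}\label{eq:bdry}
p'(c)=\frac12\sum_{\dim F=m}\int\dd y\int\dd e\int_{\mathcal L}\mathbf 1\{A^Ty\in F^\diamond\}\,\gamma_c(A)\,\partial_Z(\det\hat A)^2\dd A ,
\end{equation}
where $y$ ranges over the unit sphere and $e$ over the unit vectors of $F$.

\emph{3) Gaussian integration.} Complete $y$ to a unitary basis of $\CC^n$. The rows of $A$ become $a=A^Ty$, $b=A^TJy$ and $l=n-1$ further pairs $(a_i,b_i)$. The pairs are independent, each row is standard Gaussian, and $\E ba^T=\E b_ia_i^T=cJ$.

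The space $\mathcal L$ is given by $\Pi_Ea=0$ and $\ip be=\ip{a_i}e=\ip{b_i}e=0$. On it, $z=a$ is standard Gaussian in $E^\perp$, and the condition $\Pi_Ea=0$ contributes the density $(2\pi)^{-n}$. The $l$ further pairs contribute $(2\pi)^{-l}$. Given $z$, the row $b$ has mean $cJz$ and covariance $(1-c^2)I$. With $u=\ip z{Je}$, the condition on $b$ contributes
\[
\rho_c=\frac{1}{\sqrt{2\pi(1-c^2)}}\exp\Big(-\frac{c^2u^2}{2(1-c^2)}\Big).
\]

Let $q=\Omega e\in W$, and let $\Omega_W$ be the compression of $\Omega$ to $W$. After conditioning, the projections of $(a_i,b_i)$ onto $W$ satisfy Lemma~\ref{lem:det} with $\Gamma=I-c^2qq^T$ and $\Lambda=c\Omega_W$. In the notation of that lemma, $\frac12\partial_Z(\det\hat A)^2=[\Pi_Wb][q]$. Averaging over $b$ replaces it by $c[\Pi_WJz][q]$. By Cramer's rule, $\adj(X+\beta qq^T)q=\adj(X)q$, so $\Gamma$ may be replaced by $I$.

Block inversion along $E=\R e\oplus W$ gives
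\[
\det(I+s\Omega)(I+s\Omega)^{-1}e=\det(I+s\Omega_W)\,e-s\adj(I+s\Omega_W)\,q .
\]
Comparing odd parts in $s$, the even part of $\ip{Jz}{\adj(I+s\Omega_W)q}$ is
\[
D_0(s)=\det(I+s\Omega)\,\ip{Jz}{(I-s^2\Omega^2)^{-1}\Omega e}.
\]
This is a polynomial in $s$ of degree at most $2n-2$.

The unit sphere of $\R^{2n}$ has area $2\pi^n/l!$. The integral over $y$ gives this factor. The sum over $F$, together with the integrals over $e$ and $z$, gives the same factor times $\E_{2n}$, where $x=re$ in \eqref{eq:split}. Thus \eqref{eq:bdry} and Lemma~\ref{lem:det} yield
\begin{align*}
p'(c)&=8n\,\E_{2n}\int_0^{\pi/2}c\rho_c\,D_0(c\tan\theta)\sin^2\theta\cos^{2n-2}\theta\dd\theta\\
&=8n\,\E_{2n}\int_0^\infty c\rho_c\,D_0(c\zeta)\,\frac{\zeta^2\dd\zeta}{(1+\zeta^2)^{n+1}} .
\end{align*}

\emph{4) Integration over $c$.} Given $(F,e,z)$, the radius $r$ is distributed as $\chi_{2n}$. Hence $\E[r^2e^{-\zeta^2r^2/2}]=2n(1+\zeta^2)^{-n-1}$. With $s=c\zeta$,
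\[
p'(c)=4\,\E_{2n}\int_0^\infty s^2r^2D_0(s)\,c^{-2}\rho_c\exp\Big(-\frac{s^2r^2}{2c^2}\Big)\dd s .
\]
For $\beta>0$, the substitution $\xi=\sqrt{1-c^2}/c$ gives
\[
\int_0^1c^{-2}\rho_c\,e^{-\beta^2/(2c^2)}\dd c=\frac{e^{-\beta^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-\beta^2\xi^2/2-u^2/(2\xi^2)}\dd\xi=\frac{e^{-\beta^2/2-\beta|u|}}{2\beta}.
\]
Taking $\beta=sr$, we obtain
\[
Q_n-P_n=2\int_0^\infty s\,\E_{2n}\big[rD_0(s)\,e^{-s^2r^2/2-sr|u|}\big]\dd s .
\]
The degree bound on $D_0$ makes this integral absolutely convergent, which justifies Fubini's theorem.

Finally put $s=\tan\phi$. For any $h$ of polynomial growth, $\E[h(r)e^{-s^2r^2/2}]=\cos^{2n}\phi\,\E h(r\cos\phi)$. Since $\cos^2\phi\,(I-s^2\Omega^2)=I-t^2H$, we also have $rD_0(s)=\cos^{2-2n}\phi\,\det(I-t^2H)^{1/2}D$. With $s\dd s=\sin\phi\cos^{-3}\phi\dd\phi$, all powers of $\cos\phi$ cancel, and \eqref{eq:flux} follows.
\end{proof}

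\subsection{Moving between Adjacent Faces}

Let $F$ be a facet of a face $F'$. Let $\mathsf n$ be the unit vector in the span of $F'$ that is orthogonal to $F$ and points into $F'$. We call $F\times F'^\diamond$ the wall between $F$ and $F'$.

\begin{lemma}\label{lem:wall}
Let vector fields $\xi(x,z)\in\mathrm{span}\,F'$ be given for the faces $F'$ of dimension $k+1$, and $\zeta(x,z)\in F^\perp$ for the faces $F$ of dimension $k$. Assume that they are locally Lipschitz, and that they and their derivatives grow polynomially. If $\ip{\mathsf n}\xi=\ip{\mathsf n}\zeta$ on every wall, then
\[
\E_{k+1}\big[\dv_x\xi-\ip x\xi\big]+\E_k\big[\dv_z\zeta-\ip z\zeta\big]=0 .
\]
\end{lemma}
\begin{proof}
Apply the divergence theorem with Gaussian weight, in $x$ on each $F'$ and in $z$ on each $F^\diamond$. Every boundary term is an integral over a wall. The outer normal of $F'$ along $F$ is $-\mathsf n$, and that of $F^\diamond$ along $F'^\diamond$ is $\mathsf n$. So the terms cancel in pairs.
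\end{proof}

We now construct matching fields. Fix $0<\phi<\pi/2$ and $t=\sin\phi$. On the span of each face let $R=I\cos\phi+t\Omega$. Then $R^TR=I-t^2H$, so that
\[
\Delta:=\det R=\det(I-t^2H)^{1/2},\qquad R^{-1}=S(I\cos\phi-t\Omega).
\]
Let $\Pi$ project onto the span of $F$, and mark the objects of $F'$ by a prime. The matrix $R$ is a principal block of $R'$. The Schur complement formula gives, for any vector $X$,
\[
\Delta'\ip{\mathsf n}{R'^{-1}\Pi'X}=\Delta\ip{\mathsf n}{X-tLR^{-1}\Pi X}.
\]
This identity also holds with $-t$ in place of $t$.

Let $(x,z)$ lie on the wall. Take $X=x$, keep the part even in $t$, and use $S'=I+t^2H'S'$ and $\mathsf n\perp x$. Then take $X=Jz$, for which $\Pi X=-L^Tz$ and $\Pi'X=-L'^Tz$, and keep the odd part. The two results are
\begin{align}
\cos\phi\,\Delta'\ip{\mathsf n}{H'S'x}&=\Delta\ip{\mathsf n}{LS\Omega x},\label{eq:m1}\\
\Delta'\ip{\mathsf n}{S'\Omega'L'^Tz}&=\cos\phi\,\Delta\ip{\mathsf n}{LSL^Tz}.\label{eq:m2}
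\end{align}
The factor $e^{-t|U|}$ is the same on both sides of a wall. We also have $\nabla_xU=L^Tz$ and $\nabla_zU=Lx$, and the operators $S\Omega$ and $HS\Omega$ are antisymmetric.

By \eqref{eq:m1}, Lemma~\ref{lem:wall} applies with $k=2n$, $\xi=\cos\phi\,wHSx$ and $\zeta=wLS\Omega x$. It gives
\[
\E_{2n}[wD]=\cos\phi\;\E_{2n+1}\big[w(B_x+tY-\tr HS)\big].
\]
By \eqref{eq:m2}, it applies with $k=2n+1$, $\xi=wS\Omega L^Tz$ and $\zeta=\cos\phi\,wLSL^Tz$. It gives
\[
-\E_{2n+2}[wD]=\cos\phi\;\E_{2n+1}\big[w(B_z+tY-\tr HS)\big].
\]
Insert these in Lemma~\ref{lem:flux}, for $n$ and $n+1$ respectively:
\begin{align}
Q_n-P_n&=2\,\E_{2n+1}\int_0^1tw\,(B_x+tY-\tr HS)\dd t,\label{eq:f1}\\
P_{n+1}-Q_{n+1}&=2\,\E_{2n+1}\int_0^1tw\,(B_z+tY-\tr HS)\dd t.\label{eq:f2}
\end{align}
These integrals converge absolutely, because $\Delta\|S\|\le(1-t^2)^{-1/2}$.

On a face of odd dimension $\Omega$ is singular, so $H$ has the eigenvalue $1$. Thus $w$ decreases from $1$ to $0$ on $[0,1]$. Since $\partial_tw=-w(|U|+t\tr HS)$, formula \eqref{eq:crofton} can be written as
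\[
Q_{n+1}-Q_n=2\,\E_{2n+1}\int_0^1w\,(|U|+t\tr HS)\dd t .
\]
Adding this to \eqref{eq:f1} and to \eqref{eq:f2} proves Proposition~\ref{pro:exact}.

\section{Proof of Proposition~\ref{pro:main}}\label{app:main}

First let $C$ be pointed and polyhedral. Write $X_n=Q_{n+1}-P_n$ and $X_n'=P_{n+1}-Q_n$. The Cauchy--Schwarz inequality and $0\preceq HS\preceq S$ give
\[
|Y|\le\sqrt{B_xB_z}\le\tfrac14(4B_x+B_z).
\]
Put $t=\sin\phi$ and $\mu(\phi)=\cos\phi\,w\,(4B_x+B_z)$. Dropping the terms $|U|$ in Proposition~\ref{pro:exact}, we get
\begin{equation}\label{eq:key}
4X_n+X_n'\ge2\,\E_{2n+1}\int_0^{\pi/2}\mu(\phi)\sin\phi\,\big(1-\tfrac54\sin\phi\big)\dd\phi .
\end{equation}

We claim that $\mu$ is nonincreasing. Since $\Omega$ is antisymmetric of odd order, the eigenvalues of $H$ are $1,h_1,h_1,\dots,h_n,h_n$, with $h_i\in[0,1]$. The eigenvectors of $\cos\phi\,\Delta S$ do not depend on $t$. Its eigenvalues are
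\[
\prod_i(1-t^2h_i)\qquad\text{and}\qquad(1-t^2)\prod_{i\ne i_0}(1-t^2h_i),\quad1\le i_0\le n .
\]
All of them are nonnegative and nonincreasing, as is $e^{-t|U|}$. This proves the claim.

The factor $1-\frac54\sin\phi$ changes sign once, from positive to negative, at some $\phi_0$. The integral in \eqref{eq:key} is therefore at least
\[
\mu(\phi_0)\int_0^{\pi/2}\sin\phi\,\big(1-\tfrac54\sin\phi\big)\dd\phi=\mu(\phi_0)\Big(1-\frac{5\pi}{16}\Big)\ge0 .
\]
Hence $4X_n+X_n'\ge0$. Exchanging $B_x$ and $B_z$ gives $X_n+4X_n'\ge0$. These two inequalities are \eqref{eq:main}.

For a general $C$, let $C_i$ be generated by the first $i$ points of a dense sequence in $\ri C$. Since $0\notin\ri C$, each $C_i$ is pointed, and the $C_i$ increase to $\ri C\cup\{0\}$. By Lemma~\ref{lem:gen}, $P_n(C_i)\to P_n(C)=P_n(\overline C)$, and likewise for $Q_n$. So \eqref{eq:main} passes to the limit.

Let $T_n=X_n+X_n'=(P_{n+1}-P_n)+(Q_{n+1}-Q_n)$, so that $\sum_nT_n=2$. By \eqref{eq:main}, both $X_n$ and $X_n'$ are at least $-T_n/3$. Now
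\[
P_n-Q_n=(Q_{n+1}-Q_n)-X_n,\qquad Q_n-P_n=(P_{n+1}-P_n)-X_n' .
\]
Hence $|P_n-Q_n|\le\frac43T_n$, which proves \eqref{eq:area}.

Finally let $\epsilon_n=P_n-Q_n$. By \eqref{eq:crofton}, the inequalities \eqref{eq:main} read
\[
\epsilon_n\le\tfrac52v_{2n+1}+\tfrac14\epsilon_{n+1},\qquad-\epsilon_{n+1}\le\tfrac52v_{2n+1}-\tfrac14\epsilon_n .
\]
Iterating them, with $\epsilon_0=0$ and $\epsilon_n=0$ for $n\ge d$, gives \eqref{eq:local}.

\section{Proof of Proposition~\ref{pro:cons}}\label{app:cons}

i) We have $\E\nu=\sum_n(1-P_n)$. Summing \eqref{eq:local} over $n$ gives $|\sum_n(P_n-Q_n)|\le5/3$. The sequence $r_m$ of Proposition~\ref{pro:real} decreases from $1$ to $0$, so $0\le\sum_m(-1)^mr_m\le1$. Also $\sum_mr_m=2\sum_k\lceil k/2\rceil v_k=\delta+\frac12$. Hence $\sum_n(1-Q_n)=\sum_nr_{2n}$ is within $1/4$ of $(\delta+1)/2$. The claim follows from $5/3+1/4<2$.

ii) Let $l=\lfloor\lambda/2\rfloor$, and split the sums in \eqref{eq:local} according to whether $|k-2n|<2l$. With \eqref{eq:crofton}, this gives in the two respective cases
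\[
1-P_n\le\tfrac54\big(1-Q_{n-l}+4^{-l}\big),\qquad P_n\le\tfrac54\big(Q_{n+l}+4^{-l}\big).
\]
Now use Proposition~\ref{pro:real}~ii) and $4^{-l}\le4\cdot2^{-\lambda}\le4\eta(\lambda)$.

iii) The first inequality follows from \eqref{eq:local}. For the second, we may assume that $C$ is pointed and polyhedral, since $\E\Pi_C(g)$ and the odd $v_k$ converge along the cones $C_i$ of Appendix~\ref{app:main}. Let $b$ be a unit vector with $\ip b{\E x}=\|\E x\|_2$. Apply Lemma~\ref{lem:wall} to the projections of $b$ onto $\mathrm{span}\,F'$ and $F^\perp$. This gives $\E_{i+1}\ip bx+\E_i\ip bz=0$ for all $i$. Summing over $i\ge k$,
\[
\E_k\ip bx=\E\big[\ip bg\mathbf 1\{\dim F\ge k\}\big]\le1/\sqrt{2\pi}.
\]
The function $\ip bx$ is $1$-Lipschitz in $g$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality. Therefore
\[
v_k\|\E x\|_2\le\E_k\ip bx+\E\big(\|\E x\|_2-\ip bx\big)_+\le\frac1{\sqrt{2\pi}}+\frac12<\frac9{10}.
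\]

iv) We have $r_{2n}+r_{2n+1}=2\sum_{k>2n}v_k$ and $0\le r_{2n}-r_{2n+1}\le2v_{2n+1}$. Hence $|Q_n-\sum_{k\le2n}v_k|\le v_{2n+1}$. By Proposition~\ref{pro:real}~iii), the standardized distribution functions of $(v_k)$ converge uniformly to $\Phi$, and $\max_kv_k\to0$. Part iii) completes the proof.

\section{Proof of Proposition~\ref{pro:block}}\label{app:block}

The upper bound on $\delta$ is the calculation of \cite{li}. Lower bounds of a similar kind appear in \cite{almt,foygel}.

Let $g_i$ be the blocks of $g$, and let $s_i$ be the normalized nonzero blocks of $x_0$, indexed by $i\le K$. The polar of the descent cone is $\bigcup_{\tau\ge0}\tau\,\partial f(x_0)$. Hence $\delta=\E\min_{\tau\ge0}\varphi(\tau)$, where
\[
\varphi(\tau)=\sum_{i\le K}\|g_i-\tau s_i\|_2^2+\sum_{i>K}(\|g_i\|_2-\tau)_+^2 .
\]
We have $\E\varphi(\tau_*)=2N_b$, so $\delta\le2N_b$. Since $K<N$, the minimizer $\tau_*$ is positive, and $\E\varphi'(\tau_*)=0$. With $h=(\|g_N\|_2-\tau_*)_+$, this reads $K\tau_*=(N-K)\E h$.

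The Gaussian Cheeger inequality states that $\E|\psi|\le\sqrt{\pi/2}\,\E\|\nabla\psi\|_2$ for a locally Lipschitz $\psi$ with median zero \cite{ledoux}. Apply it to $\psi=(h-h_0)|h-h_0|$, where $h_0$ is a median of $h$. Since $h$ is nonnegative and $1$-Lipschitz,
\[
\Var h\le\E(h-h_0)^2\le\sqrt{2\pi}\,\E|h-h_0|\le\sqrt{2\pi}\,\E h .
\]
Consequently $\E\varphi'(\tau_*)^2=4K+4(N-K)\Var h\le4K\varepsilon$.

The function $\varphi$ is $2K$-strongly convex. Its minimizer $\hat\tau$ on $[0,\infty)$ therefore satisfies
\[
\varphi(\tau_*)-\varphi(\hat\tau)\le\frac{\varphi'(\tau_*)^2}{4K},\qquad|\hat\tau-\tau_*|\le\frac{|\varphi'(\tau_*)|}{2K}.
\]
The first bound gives $\delta\ge2N_b-\varepsilon$, and \eqref{eq:block} follows from Proposition~\ref{pro:cons}~i).

The first $K$ blocks of $g-\Pi_C(g)$ are $\hat\tau s_i$. The second bound thus gives $\|\E\Pi_C(g)\|_2\ge\sqrt K\,\E\hat\tau\ge\sqrt K\tau_*-\sqrt\varepsilon$. Proposition~\ref{pro:cons}~iii) completes the proof.

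\end{document}
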